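# How Far Can the Exclusion Set Formulation Be Strengthened? Sample-Size Thresholds for the Lasserre Hierarchy under Diffuse Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalid and Sturt solve assortment optimization problems by sampling rankings and passing them to a mixed-integer program whose relaxation gains strength from additional samples. We determine how much strength the Lasserre hierarchy can extract from those samples. We consider unconstrained problems with $N$ products, $N^\alpha$ samples, and consideration sets of size at most $L$. The choice model is assumed to be diffuse, meaning that no group of products is considered together disproportionately often. As $N\to\infty$ with $L$ and $\alpha$ fixed, the known linear programming relaxations can overestimate the optimum by a factor of order $L/\alpha$. For sufficiently large constant levels of the hierarchy, and up to an arbitrarily small additive error, the worst-case factor is $\Theta(\sqrt L)$ for $1<\alpha<3/2$, asymptotic to $\ln L$ for $3/2<\alpha<2$, asymptotic to $\frac12\ln L$ for $2<\alpha<5/2$, and at most $2$ for $\alpha>5/2$. The lower bounds hold for a Markov chain choice model and persist up to a level that is a small power of $N$. For the multinomial logit model with rank cutoff $L\ge3$ and no dominant product, we show that the worst-case threshold for closing the gap is $\alpha=L/2$.

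*Key words:* assortment optimization; sample average approximation; integrality gaps; semidefinite programming.

## 1. Introduction

The sample average approximation turns any choice model that can be simulated into a mixed-integer program. With $N$ products and bounded revenues, slightly more than a linear number of samples makes that program an accurate proxy for the true assortment optimization problem. A solver must then find a good assortment and prove that no assortment is much better. The second task rests on the strength of a relaxation.

Khalid and Sturt (2025) observed that samples can help with this task as well. Their *exclusion set formulation* merges variables whenever two sampled customers have the same set of most preferred products. More samples produce more such collisions, and each collision links two customers whom earlier formulations treated separately. They also characterized the strongest Benders cuts that can be derived from a single customer.

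This raises a quantitative question. If we may add much stronger inequalities, how tight can the relaxation become for a given number of samples?

We answer the question for the Lasserre hierarchy in unconstrained problems under diffuse choice models with small consideration sets. The gap does not shrink gradually. It drops at $N^{3/2}$, $N^2$, and $N^{5/2}$ samples, and these thresholds do not depend on the size of the consideration sets. Past the last one, a relaxation of polynomial size is essentially within a factor of two of optimal. With the same samples, the exclusion set formulation can still be off by a factor proportional to the size of the consideration sets.

### 1.1. Related Literature

The exclusion set formulation strengthens the formulation of Bertsimas and Mišić (2019) with some of the inequalities of Ma (2023). Ma proved that his relaxation is exact when it is given the full distribution of a Markov chain choice model. Our main lower bounds use such a model, so their gaps are caused by sampling. For arbitrary distributions over lists of length at most $L$, Aouad et al. (2018) and Feldman et al. (2019) obtained approximation factors of order $L$ by randomized rounding.

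The closest work in technique concerns random constraint satisfaction problems. Allen et al. (2015) and Kothari et al. (2017), the latter building on Barak et al. (2015), showed that the Lasserre bound for such problems is governed by $t$-wise uniform distributions, where $t$ depends on the number of constraints. Chan et al. (2026) extended this principle to problems without random negations, in which $t$-wise independent distributions play the same role.

That principle is not ours. Propositions 2 and 4 are versions of it for lists that need not be uniformly distributed, and we prove them in full. Our main contribution is to solve the extremal problem that results: how much can $t$-wise independence inflate the revenue of a ranking-based choice model, relative to its best assortment? The analysis uses a moment bound of Benjamini et al. (2012); see also Peled et al. (2011). For an earlier example in which additional data reduces computation, see Daniely et al. (2013).

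### 1.2. Contributions

Table 1 summarizes the results. It refers to unconstrained problems under Assumptions 1 and 2, with $N\to\infty$ first. The entries are worst-case ratios of the bound to the optimum, up to an arbitrarily small additive error. Their asymptotic notation refers to large $L$ with $\alpha$ fixed.

**Table 1. Worst-case gaps with $N^\alpha$ samples.**

| Sample exponent | Existing linear relaxations | Lasserre hierarchy |
|---|---|---|
| $1<\alpha<3/2$ | $\Theta(L)$ | $\Theta(\sqrt L)$ |
| $3/2<\alpha<2$ | $\Theta(L)$ | $(1+o(1))\ln L$ |
| $2<\alpha<5/2$ | $\Theta(L)$ | $(\tfrac12+o(1))\ln L$ |
| $\alpha>5/2$ | $\Theta(L)$ | at most $2$ |

1. **Lower bounds (Section 3).** We construct a Markov chain choice model that gives all of the lower bounds in the table. Those in the last column hold up to level $N^\delta$ for some $\delta>0$. They survive the addition of every valid inequality that involves at most $N^\delta$ samples, which includes all Pareto cuts and all of Ma's inequalities.

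2. **Upper bounds (Section 4).** We show that a level independent of $N$ attains the last column for every model satisfying our assumptions. The proof gives explicit rounding schemes.

3. **Rank cutoffs (Section 5).** We consider the multinomial logit model with rank cutoff $L\ge3$, which Khalid and Sturt use as a benchmark. If no product is dominant and $\alpha>L/2$, a constant level makes the gap arbitrarily small. If $1<\alpha<L/2$, a constant gap can remain even with equal attraction parameters and two prices.

Section 2 fixes the setting, and Section 6 discusses limitations and open questions. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem Setting

There are $N$ products with revenues $r_i\in(0,1]$. A customer is described by a random *list* $(i_1,i_2,\ldots)$ of the products that she prefers to the no-purchase option, in order of preference. Given an assortment $x\in\{0,1\}^N$, she buys the first offered product on her list and generates revenue
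$$f(x)=\sum_{\ell} r_{i_\ell}\,x_{i_\ell}\prod_{j<\ell}(1-x_{i_j}).$$
The true optimal revenue is $R^*=\max_{x\in\{0,1\}^N}\mathbb E f(x)$. We make two assumptions, with constants $L\ge2$ and $C\ge1$.

**Assumption 1.** Every list has at most $L$ products.

**Assumption 2 (diffuseness).** There is a probability vector $\pi$ on $[N]$ such that, for every $T\subseteq[N]$,
$$\mathbb P(\text{the list contains }T)\le C\prod_{i\in T}\pi_i .$$

Assumption 2 allows correlated utilities and unequal popularity. For example, it holds for a Markov chain choice model whose lists have length at most $L$ and whose arrival and transition probabilities into each product are $O(1/N)$. Section 5 verifies it for logit models.

### 2.2. Sample Average Approximation

We draw $K=\lceil N^\alpha\rceil$ independent lists, where $\alpha>1$. Sample $k$ has list $(i_{k,1},\ldots,i_{k,L_k})$, product set $A_k$, and revenue function $f_k$. Let
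$$\mathrm{OPT}=\max_{x\in\{0,1\}^N}\frac1K\sum_{k=1}^K f_k(x).$$
All limits are taken along sequences of models with $N\to\infty$ and with $L$, $C$, and $\alpha$ fixed. Hoeffding's inequality and a union bound over assortments give
$$\mathbb E\,|\mathrm{OPT}-R^*|=O\big(\sqrt{N/K}\big)\to0. \tag{1}$$
Statistical error is therefore negligible throughout the paper.

### 2.3. Existing Relaxations

The exclusion set formulation has a variable $z_E$ for each distinct set of the form $E_{k,\ell}=\{i_{k,1},\ldots,i_{k,\ell}\}$, with $z_\emptyset=0$. Writing $y_{k,\ell}=z_{E_{k,\ell}}-z_{E_{k,\ell-1}}$, it is
$$\max\ \frac1K\sum_{k,\ell}r_{i_{k,\ell}}y_{k,\ell}\quad\text{subject to}\quad 0\le y_{k,\ell}\le x_{i_{k,\ell}}\le z_{E_{k,\ell}}\le1\quad\forall k,\ell. \tag{2}$$
For binary $x$, the constraints of sample $k$ force $z_{E_{k,\ell}}=\max_{i\in E_{k,\ell}}x_i$, so that the sample contributes $f_k(x)$. The inequalities of Ma (2023) are
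$$\sum_{j\le\ell}y_{k,j}\ \ge \sum_{j:\ i_{k',j}\in E_{k,\ell}}y_{k',j}\qquad\forall k,k',\ell. \tag{3}$$

Let $\mathrm{LP}$ be the value of the linear relaxation of (2) with all of (3) added. It is at least as tight as the exclusion set relaxation. Hence it is also at least as tight as the first-phase Benders bound, whichever cuts are used.

### 2.4. The Lasserre Hierarchy

Treat all variables $(x,z)$ as binary, and reduce polynomials using $u^2=u$ for each variable $u$. Level $D$ of the hierarchy of Lasserre (2001) optimizes over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2D+1$ that satisfy
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[q^2]\ge0,\qquad\tilde{\mathbb E}[hq^2]\ge0$$
for every polynomial $q$ of degree at most $D$ and every constraint $h\ge0$ of (2). Let $\mathrm{SOS}_D$ be the largest value that such a functional assigns to the objective. For fixed $D$, this is a semidefinite program of polynomial size. It subsumes the standard lift-and-project methods at comparable levels (Laurent 2003).

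Let $\mathrm{SOS}^+_D$ be the value obtained when the constraints also include every valid linear inequality in the variables of at most $D$ samples. Then $\mathrm{OPT}\le\mathrm{SOS}^+_D\le\mathrm{SOS}_D$.

We use two standard facts. Both follow by multiplying by indicators of assignments.

- The functional defines consistent probability distributions on all sets of at most $D$ variables. Each is supported on assignments that satisfy the constraints among those variables. Thus, if $D\ge2L$, the objective value is $\frac1K\sum_k\tilde{\mathbb E}f_k(x)$.
- Conditioning on an assignment to $m$ variables that has positive probability gives a functional of level $D-m$.

Finally, random bits are *$t$-wise independent* if every subset of at most $t$ of them is independent.

## 3. The Ladder Model

This section establishes the lower bounds in Table 1.

### 3.1. The Construction

Fix $\varepsilon\in(0,1/2]$. The *ladder model* has $L$ tiers of $n=N/L$ products each. Products in tier $j$ have revenue $\varepsilon^{L-j}$. A customer starts at a uniformly random product of tier 1. From tier $j<L$, she moves to a uniformly random product of tier $j+1$ with probability $\varepsilon$, and otherwise her list ends. This is a Markov chain choice model (Blanchet et al. 2016). It satisfies Assumption 2 with uniform $\pi$ and $C=L^L$.

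An assortment that offers a fraction $p_j$ of each tier $j$ has expected revenue
$$\sum_{j=1}^L\varepsilon^{L-j}\varepsilon^{j-1}p_j\prod_{i<j}(1-p_i)=\varepsilon^{L-1}\Big(1-\prod_{j=1}^L(1-p_j)\Big).$$
Hence $R^*=\varepsilon^{L-1}$, and offering every product is optimal.

A list has length exactly $j$ with probability at least $(1-\varepsilon)\varepsilon^{j-1}$. Suppose that a relaxation lets each customer with a list of length $j$ buy her *last* product with probability $w_j$. Its expected revenue is then at least
$$(1-\varepsilon)R^*\sum_{j=1}^L w_j. \tag{4}$$
Each lower bound below comes from making this sum large.

### 3.2. The Gap of the Existing Relaxations

**Proposition 1.** *Under Assumption 1, $\mathrm{LP}\le eL\cdot\mathrm{OPT}$. In the ladder model,*
$$\liminf_{N\to\infty}\ \frac{\mathbb E[\mathrm{LP}]}{R^*}\ge\frac{(1-\varepsilon)L}{\lfloor2\alpha\rfloor+1}.$$

*Proof.* The first claim is the standard rounding argument. If each product is offered independently with probability $1/L$, then every customer buys each product on her list with probability at least $1/(eL)$.

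For the second claim, let $s=\lfloor2\alpha\rfloor+1$. The probability that some two samples share $s$ products is at most $K^22^Ln^{-s}\to0$. Suppose that no two do. Set $x_i=1/s$ for all $i$. Set $y_{k,\ell}=1/s$ if $\ell\le s-1$ or $\ell=L_k$, and $y_{k,\ell}=0$ otherwise.

For $k'\ne k$, the left side of (3) is at least $\min\{\ell,s-1\}/s$ and the right side is at most this number. So (3) holds. In particular, the partial sums of $y$ define $z$ consistently, and the constraints of (2) hold. Apply (4) with $w_j=1/s$. ∎

### 3.3. The Gap of the Hierarchy

Our main lower bound is the following.

**Theorem 1.** *For each $\varepsilon\in(0,1/2]$ there are constants $c,c'>0$ with the following property. For every $L\ge2$ and $\alpha\in(1,5/2)$, there is $\delta>0$ such that the ladder model satisfies*
$$\liminf_{N\to\infty}\frac{\mathbb E\big[\mathrm{SOS}^+_{\lfloor N^\delta\rfloor}\big]}{R^*}\ \ge\ \begin{cases}c\sqrt L-c'&\text{if }\alpha<3/2,\\[2pt](1-\varepsilon)^4\ln L-c'&\text{if }\alpha<2,\\[2pt]\tfrac12(1-\varepsilon)^4\ln L-c'&\text{if }\alpha<5/2.\end{cases}$$

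By (1), these are integrality gaps of the sampled problem. Thus, for $\alpha<5/2$, no constant level certifies a factor that is independent of $L$, even though the true problem is trivial.

The proof has two ingredients. The first says that the hierarchy lets each customer see her own distribution over assortments, provided that each distribution is $t$-wise independent. Its proof is in Appendix A.

**Proposition 2.** *Let Assumptions 1 and 2 hold with uniform $\pi$, and let $t$ be an integer with $1<\alpha<(t+1)/2$. Fix $p_i\in(0,1)$ for each product. To each possible list, assign a $t$-wise independent distribution of its variables $x_i$ with means $p_i$. Let $\nu_k$ be the distribution assigned to sample $k$. Then, for some $\delta>0$ depending only on $\alpha,t,L$,*
$$\mathbb E\big[\mathrm{SOS}^+_{\lfloor N^\delta\rfloor}\big]\ge\mathbb E\big[\mathbb E_{x\sim\nu_1}f_1(x)\big]-o(1).$$

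The second ingredient supplies distributions under which a customer often reaches the end of her list. Its proof is in Appendix B.

**Lemma 1.** *For each $\varepsilon\in(0,1/2]$ there are $c_1\ge1$ and $c_2\in(0,\varepsilon^2]$ with the following property. Let $p\le\varepsilon$ and $mp\ge c_1$. There are $t$-wise independent bits $x_1,\ldots,x_{m+1}$, each with mean $p$, for which $w=\mathbb P(x_1=\cdots=x_m=0,\ x_{m+1}=1)$ satisfies*

- *(a) $w\ge p/2$, if $t=2$ and $mp^2\le c_2$;*
- *(b) $w\ge(1-\varepsilon)^3/m$, if $t=3$;*
- *(c) $w\ge(1-\varepsilon)^3/m$, if $t=4$ and $mp^2\le c_2$.*

*Proof of Theorem 1.* Apply Proposition 2 with $t=2,3,4$ in the three cases. Give every product the same mean $p$, where $p=\varepsilon$ if $t=3$ and $p=\sqrt{c_2/L}$ otherwise. Use Lemma 1 for lists of length $m+1$ with $c_1/p\le m\le L-1$, and use independent bits for the other lists. The sum in (4) is then at least
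$$\tfrac12\sqrt{c_2L}-O(1),\qquad(1-\varepsilon)^3\ln L-O(1),\qquad\tfrac12(1-\varepsilon)^3\ln L-O(1),$$
respectively, with constants that depend only on $\varepsilon$. ∎

## 4. The Rounding Algorithm

We now show that no diffuse model is substantially worse than the ladder. Define
$$\gamma_2=2\sqrt{eL},\qquad\gamma_3=\ln L+e,\qquad\gamma_4=\tfrac12\ln L+3e,\qquad\gamma_5=2.$$

**Theorem 2.** *Fix $L$, $C$, and $\eta>0$. Suppose that either $\gamma=\gamma_t$ and $\alpha>t/2$ for some $t\in\{2,3,4,5\}$, or $\gamma=1$ and $\alpha>L/2$. There is a level $D$, independent of $N$, such that every sequence of models satisfying Assumptions 1 and 2 has*
$$\limsup_{N\to\infty}\ \mathbb E\big[(\mathrm{SOS}_D-\gamma\,\mathrm{OPT})^+\big]\le\eta.$$

If $R^*$ is bounded away from zero, as it is in the ladder model, the additive error can be absorbed into the ratio. Since $\varepsilon$ is arbitrary in Theorem 1, the two theorems give the last column of Table 1.

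### 4.1. Reduction to a Single List

A *rounding scheme* is a random continuous map $\psi:[0,1]\to[0,1]$. Given a fractional assortment $\xi$, we draw $\psi$ once and then offer each product $i$ independently with probability $\psi(\xi_i)$.

**Definition 1.** A rounding scheme is *$\gamma$-competitive at order $t$* if, for every $\ell\le L$ and all $t$-wise independent bits $x_1,\ldots,x_\ell$ with means $\xi_1,\ldots,\xi_\ell$,
$$\mathbb P(x_1=\cdots=x_{\ell-1}=0,\ x_\ell=1)\le\gamma\,\mathbb E\Big[\psi(\xi_\ell)\prod_{j<\ell}\big(1-\psi(\xi_j)\big)\Big]. \tag{5}$$

Theorem 2 follows immediately from the next two propositions.

**Proposition 3.** *For each $t\in\{2,3,4,5\}$, some rounding scheme is $\gamma_t$-competitive at order $t$. The identity map is $1$-competitive at order $L$.*

**Proposition 4.** *If some rounding scheme is $\gamma$-competitive at order $t\ge2$, and $\alpha>t/2$, then the conclusion of Theorem 2 holds for this $\gamma$.*

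Proposition 4 is proved in Appendix C. The algorithm behind it conditions the optimal functional on a constant number of random products and rounds the resulting means. We prove Proposition 3 here.

### 4.2. The Rounding Schemes

We need a bound on the probability that none of several products is offered. It is a form of the bound of Benjamini et al. (2012) that allows unequal means.

**Lemma 2.** *Let $x_1,\ldots,x_m$ be $2s$-wise independent with means $\xi_j<1$, and let $\lambda=-\sum_j\ln(1-\xi_j)$. Then*
$$\mathbb P(x_1=\cdots=x_m=0)\le\Big(\sum_{u=0}^s\frac{\lambda^u}{u!}\Big)^{-1}.$$

*Proof.* Discard bits with mean zero, and let $\lambda_j=-\ln(1-\xi_j)$. The functions $\prod_{j\in T}(x_j-\xi_j)/\sqrt{\xi_j(1-\xi_j)}$ with $|T|\le s$ are orthonormal. Let $q$ be the probability in question. Bessel's inequality for the indicator of the all-zero event gives
$$q\ge q^2\sum_{|T|\le s}\ \prod_{j\in T}(e^{\lambda_j}-1).$$
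The sum consists of all terms of the power series of $\prod_je^{\lambda_j}$ that involve at most $s$ variables. These include all terms of degree at most $s$. ∎

*Proof of Proposition 3.* The statement about the identity map is immediate. Let $y$ be the left side of (5). We may assume $\xi_\ell>0$ and $\xi_j<1$ for $j<\ell$, since otherwise $y=0$. Put
$$\mu=\sum_{j<\ell}\xi_j\le L-1,\qquad\lambda=-\sum_{j<\ell}\ln(1-\xi_j)\ge\mu.$$
The map $\xi\mapsto a\xi$ sells product $\ell$ with probability
$$P(a)=a\xi_\ell\prod_{j<\ell}(1-a\xi_j)\ \ge\ a\xi_\ell\max\{(1-a\mu)^+,\ (1-a)^\mu\}.$$
The constant map $\xi\mapsto1/L$ sells it with probability $U\ge1/(eL)$. It suffices to bound $y$ by a fixed nonnegative combination of such probabilities with total weight $\gamma_t$. The normalized weights then define the scheme.

*Order 2.* We have $y\le\xi_\ell$, and Lemma 2 gives $y\mu\le1$. Therefore
$$y\le ya\mu+y(1-a\mu)^+\le a+\xi_\ell(1-a\mu)^+\le eLa\,U+P(a)/a.$$
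The choice $a=(eL)^{-1/2}$ gives total weight $2\sqrt{eL}$.

*Order 3.* Given $x_\ell=1$, the other bits are pairwise independent with unchanged means. Lemma 2 gives
$$y\le\frac{\xi_\ell}{1+\mu}=\xi_\ell\int_0^1(1-a)^\mu\,da.$$
If $\Lambda>1$ and $\Lambda\ge1+\mu$, then $\xi_\ell/\Lambda\le eP(1/\Lambda)$. Splitting the integral at $1/\Lambda$ yields
$$y\le eP(1/\Lambda)+\int_{1/\Lambda}^1P(a)\,\frac{da}a. \tag{6}$$
The choice $\Lambda=L$ gives total weight $e+\ln L$.

*Order 4.* If $1+\mu\le\sqrt L$, then (6) holds with $\Lambda=\sqrt L$. Otherwise, Lemma 2 without conditioning gives
$$y\le\frac1{1+\mu+\mu^2/2}\le\frac2{(1+\mu)^2}\le\frac2L\le2eU.$$
The sum of the two bounds covers both cases and has total weight $\frac12\ln L+3e$.

*Order 5.* Given $x_\ell=1$, the other bits are 4-wise independent. Hence $y\le\xi_\ell/(1+\lambda+\lambda^2/2)$. Draw $a$ uniformly from $(0,1]$, and let $\psi(\xi)=1-(1-\xi)^a$, which is at least $a\xi$. Product $\ell$ is sold with probability at least
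$$\xi_\ell\int_0^1ae^{-a\lambda}\,da=\xi_\ell\,\frac{1-(1+\lambda)e^{-\lambda}}{\lambda^2}\ge\frac{\xi_\ell}{2(1+\lambda+\lambda^2/2)}\ge\frac y2.$$
The first inequality uses $e^\lambda\ge1+\lambda+\lambda^2/2$. The case $\lambda=0$ follows by continuity. ∎

The calculation explains the last threshold. At orders 3 and 4, a customer can pass products of total fractional mass $\mu$ with conditional probability about $1/\mu$, so the rounding must hedge over logarithmically many scales. At order 5, that probability is $O(1/\mu^2)$ and the cost of hedging is bounded.

## 5. The Multinomial Logit Model with Rank Cutoffs

In the model of Bai et al. (2024), product $i$ has weight $v_i>0$ and the no-purchase option has weight one. Options are drawn without replacement in proportion to their weights. The list ends when the no-purchase option is drawn or when it contains $L$ products.

**Theorem 3.** *Let $L\ge3$.*

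*(a) Suppose that $\alpha>L/2$ and $\max_iv_i\le\frac1{2L}\sum_iv_i$. For every $\eta>0$, there is a level $D$, independent of $N$, with $\limsup\mathbb E[\mathrm{SOS}_D-\mathrm{OPT}]\le\eta$.*

*(b) Suppose that $1<\alpha<L/2$. There are $\delta>0$ and a sequence of models, with all weights equal to one and two revenue values, for which $\liminf\mathbb E[\mathrm{SOS}^+_{\lfloor N^\delta\rfloor}-\mathrm{OPT}]>0$.*

*Proof.* (a) Let $\pi_i=v_i/\sum_jv_j$. Each of the first $L$ draws equals $i$ with conditional probability at most $2\pi_i$. Summing over the possible positions of a set $T$ shows that Assumption 2 holds with $C=(2L)^L$. Apply Theorem 2 with $\gamma=1$.

(b) Give half of the products revenue $1$ and the other half revenue $r=1-2^{1-L}$. Assumption 2 holds with uniform $\pi$. If fractions $p'$ and $p$ of the two halves are offered, the expected revenue converges uniformly to
$$R(p',p)=\frac{p'+rp}{p'+p}\Big(1-\Big(1-\frac{p'+p}2\Big)^L\Big),\qquad R(0,0)=0.$$
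Adding a product of highest revenue never lowers revenue, so $R$ has a maximizer with $p'=1$. Moreover, $R(1,0)=R(1,1)$ and $\partial_pR(1,1)=(r-1)/4<0$. Hence the maximum is attained at $(1,p)$ for some $p\in(0,1)$.

Apply Proposition 2 with $t=L-1$ and means $p'<1$ and $p$. To a list of $L$ cheap products, assign the distribution with density $1-\prod_i(p-x_i)$ relative to independent bits. It is $(L-1)$-wise independent, and it lowers the probability of no purchase by $p^L(1-p)^L$. Such lists have limiting probability $2^{-L}$. Assign independent bits to all other lists. Letting $p'\to1$ and using (1), the limiting gap is at least $r\,2^{-L}p^L(1-p)^L>0$. ∎

## 6. Conclusion and Future Work

For unconstrained problems under diffuse models with short lists, the same samples support much tighter bounds than the exclusion set formulation provides. Within the Lasserre hierarchy, the possible improvement depends sharply on the sample size, and $N^{5/2}$ is the threshold for a gap that is independent of $L$. Three questions remain.

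1. **Practical relaxations.** The level in Theorem 2 is a large constant that depends on $L$, $C$, and $\eta$, and the results are asymptotic in $N$. The factor of two uses only interactions among five products, which may help in designing smaller relaxations.

2. **Constraints and price ranges.** Our upper bounds do not cover cardinality constraints. The prices in the ladder model span a range that is exponential in $L$, and the worst-case gaps for a bounded price range remain to be determined.

3. **Exact constants and other algorithms.** We do not determine the leading constant for $\alpha<3/2$, the best constant for $5/2<\alpha<L/2$, or the behavior at the thresholds. Our lower bounds concern the Lasserre hierarchy and do not rule out every polynomial-time method.

## Appendix A. Proof of Proposition 2

The construction by local distributions on closed sets follows Barak et al. (2015) and Kothari et al. (2017). We organize it around a submodular function, in the manner of the predimension of Hrushovski (1993).

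### A.1. Sparsity of the samples

Choose $\sigma$ with $\alpha<\sigma<(t+1)/2$. Set
$$\beta=\frac{\sigma-\alpha}{\sigma+4L},\qquad\zeta=\frac\beta{1+2\beta},\qquad M=N^\beta.$$
For $B\subseteq[N]$, let
$$Y(B)=\sum_k(|A_k\cap B|-\sigma)^+,\qquad d(B)=|B|-Y(B).$$
Each summand of $Y$ is monotone and supermodular. Thus $d$ is submodular, and adding one product raises $d$ by at most one.

**Claim 1.** *Fix $A$ with $|A|\le L$. With probability $1-o(1)$, uniformly in $A$, we have $Y(A\cup Z)\le(1-\zeta)|Z|$ for all $Z$ with $|Z|\le M$.*

*Proof.* Let $\theta=N^{1+2\beta}$, $q=2M/N$, and $B=A\cup Z$. For large $N$, Assumption 2 gives $\mathbb P(|A_k\cap B|=u)\le Cq^u$. Hence
$$\mathbb E\,\theta^{(|A_k\cap B|-\sigma)^+}-1\le CLq^\sigma(\theta q)^L=O\big(N^{-\sigma+\beta(\sigma+3L)}\big)=o(1/K).$$
By independence, $\mathbb E[\theta^{Y(B)}-1]=o(1)$ uniformly in $B$.

Positive values of $Y$ are bounded away from zero. So, for large $N$, the event $Y(B)>(1-\zeta)|Z|$ implies
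$$\theta^{Y(B)}-1\ge\tfrac12\theta^{(1-\zeta)|Z|}=\tfrac12N^{(1+\beta)|Z|}.$$
Markov's inequality and a union bound give a failure probability of at most $o(1)\sum_{u\ge0}N^uN^{-(1+\beta)u}=o(1)$. ∎

Taking $A=\emptyset$, we may assume from now on that
$$d(B)\ge\zeta|B|\qquad\text{whenever }|B|\le M. \tag{7}$$

### A.2. The functional

Let $\rho=\zeta M/2$. Call $A$ *light* if $|A|\le M$ and $d(A)\le\rho$. By (7), light sets have size at most $M/2$. Call a light set $A$ *closed* if $d(B)>d(A)$ for every $B\supsetneq A$ with $|B|\le M$. The empty set is closed.

Suppose that $S$ is contained in a light set, and minimize $d$ over the supersets of $S$ of size at most $M$. The minimizers are light, and by submodularity the union of two minimizers is a minimizer. The largest minimizer, denoted $\mathrm{cl}(S)$, is therefore closed. We record two properties of a closed set $A$.

- If $S\subseteq A$, then $\mathrm{cl}(S)\subseteq A$. Indeed, submodularity gives $d(A\cup\mathrm{cl}(S))\le d(A)$.
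- If $A_k\not\subseteq A$, then $|A_k\cap A|<\sigma$. Otherwise, adding a product of $A_k\setminus A$ would not increase $d$.

Let $\mathbb E_p$ denote expectation over independent bits with means $p_i$, and let $\chi_T=\prod_{i\in T}(x_i-p_i)$. Write the density of $\nu_k$ relative to these bits as $1+g_k$. By $t$-wise independence, $g_k$ is a linear combination of the $\chi_T$ with $T\subseteq A_k$ and $|T|\ge t+1>2\sigma$. Define
$$\Phi_A=\prod_{k:\ A_k\subseteq A}(1+g_k)\ge0.$$

**Claim 2.** *If $A$ is closed, $A\subseteq B$, and $|B|\le M$, then $\mathbb E_p[\Phi_B\mid x_A]=\Phi_A$.*

*Proof.* Expand the factors of $\Phi_B$ that are absent from $\Phi_A$. Apart from the term $1$, each term is a multiple of $\prod_{k\in H}\chi_{T_k}$ for a nonempty set $H$ of samples. Let $Z=\bigcup_{k\in H}T_k\setminus A$. The term has conditional expectation zero unless every product of $Z$ lies in at least two of the $T_k$. In that case,
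$$d(A\cup Z)\le d(A)+|Z|-\sum_{k\in H}(|T_k|-\sigma)<d(A)+|Z|-\tfrac12\sum_{k\in H}|T_k|\le d(A).$$
This is impossible because $A$ is closed. ∎

For $S$ contained in a light set, define $\tilde{\mathbb E}\prod_{i\in S}x_i=\mathbb E_p[\Phi_{\mathrm{cl}(S)}\prod_{i\in S}x_i]$. Assign zero to all other multilinear monomials, and extend linearly. By Claim 2,
$$\tilde{\mathbb E}f=\mathbb E_p[\Phi_Af]\quad\text{whenever $A$ is closed and $f$ depends only on }x_A. \tag{8}$$
In particular, $\tilde{\mathbb E}[1]=1$.

**Claim 3.** *If $q$ is a sum of functions that each depend on at most $\rho/2$ products, then $\tilde{\mathbb E}[q^2]\ge0$.*

*Proof.* For closed $A$, let $V_A$ be the space of functions of $x_A$. By (8), the form $\tilde{\mathbb E}[fg]$ is positive semidefinite on $V_A$. Let $W_A$ consist of the elements of $V_A$ that are orthogonal to $V_{A'}$ for every closed $A'\subsetneq A$. Then $V_A$ is the sum of $W_A$ and those spaces $V_{A'}$.

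We have $d(\mathrm{cl}(S))\le|S|$, and $d(A')<d(A)$ for closed sets $A'\subsetneq A$. Induction therefore gives $q=\sum_Aw_A$, where $w_A\in W_A$ and $A$ ranges over closed sets with $d(A)\le\rho/2$. It suffices to show that $\tilde{\mathbb E}[w_Aw_B]=0$ for $A\ne B$.

By submodularity and (7), the set $A\cup B$ is light. Let $F=\mathrm{cl}(A\cup B)$. In $\mathbb E_p[\Phi_Fw_Aw_B]$, expand the factors of those samples that are contained in neither $A$ nor $B$. Suppose that the term indexed by $(T_k)_{k\in H}$ is nonzero. Let
$$Q=\bigcup_{k\in H}T_k,\qquad Z=Q\setminus(A\cup B),\qquad a=|Q\cap(A\setminus B)|,\qquad b=|Q\cap(B\setminus A)|.$$

Apart from $\Phi_Aw_A$, all factors in this term depend only on $B\cup Q$. Averaging them over the variables outside $A$ leaves a function of $x_I$, where $I=A\cap(B\cup Q)$. Since $w_A\in W_A$ and the term is nonzero, we must have $\mathrm{cl}(I)=A$. This and the symmetric argument give
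$$d(A)\le d(A\cap B)+a,\qquad d(B)\le d(A\cap B)+b. \tag{9}$$
If $H$ were empty, we would have $A=\mathrm{cl}(A\cap B)=B$. So $H$ is nonempty.

Each product of $Z$ must lie in at least two of the $T_k$. Therefore
$$\sum_{k\in H}(|T_k|-\sigma)>\tfrac12\sum_{k\in H}|T_k|\ge|Z|+\tfrac12(a+b).$$
The samples in $H$ contribute nothing to $Y(A)$, $Y(B)$, or $Y(A\cap B)$. Applying supermodularity to the other samples, and then using (9), we obtain
$$\begin{aligned}d(A\cup B\cup Z)&\le d(A)+d(B)-d(A\cap B)+|Z|-\sum_{k\in H}(|T_k|-\sigma)\\&<d(A)+d(B)-d(A\cap B)-\tfrac12(a+b)\\&\le\tfrac12\big(d(A)+d(B)\big).\end{aligned}$$
But $A\cup B\cup Z\subseteq F$ has size at most $M$ and contains both closed sets. Its value is therefore at least $\max\{d(A),d(B)\}$, a contradiction. ∎

### A.3. Feasibility and objective value

Let $\delta=\beta/2$ and $D=\lfloor N^\delta\rfloor$. Extend $\tilde{\mathbb E}$ to polynomials in $(x,z)$ by substituting $z_E=\max_{i\in E}x_i$. A constraint $h$ of $\mathrm{SOS}_D^+$ becomes a nonnegative function of at most $DL$ products. If $\deg q\le D$, then $\sqrt h\,q$ is a sum of functions of at most $2DL$ products each. For large $N$ we have $2DL\le\rho/2$, so Claim 3 shows that the functional is feasible.

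Call sample $k$ *good* if the conclusion of Claim 1 holds for $A=A_k$ when $Y$ counts only the other samples. Each sample is good with probability $1-o(1)$. If $k$ is good, then $d(A_k\cup Z)\ge d(A_k)+\zeta|Z|$ for all $Z$ disjoint from $A_k$ with $|Z|\le M$. Hence $A_k$ is closed.

Taking $Z=\emptyset$ shows that any other sample contained in a good $A_k$ has at most $\sigma$ products, so its density is $1$. Thus (8) gives $\tilde{\mathbb E}f_k=\mathbb E_{\nu_k}f_k$ for good samples. It gives $\tilde{\mathbb E}f_k\ge0$ for the others. Since revenues are at most one and (7) fails with probability $o(1)$, taking expectations proves Proposition 2. ∎

## Appendix B. Proof of Lemma 1

Let $b=x_{m+1}$ have mean $p$. Given $b$, draw $X\in\{0,\ldots,m\}$ from a distribution $\nu^b$. Then set a uniformly random subset of $X$ of the first $m$ bits to one, and the rest to zero.

Let $\mathcal B$ be the binomial distribution with parameters $m$ and $p$. Given $X$, the expected product of $u$ of the first $m$ bits is a polynomial of degree $u$ in $X$. The bits are therefore $t$-wise independent with mean $p$ if

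- $\nu^1$ has the same moments as $\mathcal B$ through order $t-1$, and
- $p\nu^1+(1-p)\nu^0$ has the same moments as $\mathcal B$ through order $t$.

Moreover, $w=p\,\nu^1(0)$. Put $S=(X-mp)/\sqrt{mp(1-p)}$. In this appendix, $o(1)$ refers to $mp\to\infty$, uniformly over $p\le\varepsilon$.

**Claim 4.** *There is an absolute constant $c_0$ such that the following holds for sufficiently large $mp$. For all reals $e_0,\ldots,e_4$, there is a function $h$ with $|h|\le c_0\max_j|e_j|$ and $\mathbb E_{\mathcal B}[hS^j]=e_j$ for $j=0,\ldots,4$.*

*Proof.* Take $h$ to be a polynomial of degree at most four in $S$, multiplied by $\mathbb I\{|S|\le1\}$. Its coefficients solve a linear system with matrix $\mathbb E_{\mathcal B}[S^{i+j}\mathbb I\{|S|\le1\}]$. By the central limit theorem, this matrix converges to its Gaussian counterpart, which is positive definite. ∎

**Part (a).** Let $\nu^1$ put mass $1/2$ at zero. Put the remaining mass on $\lfloor2mp\rfloor$ and $\lceil2mp\rceil$ so that the overall mean is $mp$. The second moment of $S$ under $\nu^1$ differs from that under $\mathcal B$ by some $\Delta=O(mp)$.

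Apply Claim 4 with $e_2=-p\Delta/(1-p)=O(mp^2)$ and all other $e_j$ equal to zero. If $c_2$ is small enough, then $|h|\le1$, so $\nu^0=(1+h)\mathcal B$ is a probability distribution. Both moment conditions hold for $t=2$, and $w\ge p/2$.

**Part (b).** Let $-u$ and $v$ be the values of $S$ at $X=0$ and $X=\lceil mp/\varepsilon\rceil\le m$. Then
$$u^2=\frac{mp}{1-p},\qquad\frac v{u+v}\ge1-\varepsilon,\qquad v\ge u.$$
Define a distribution $\mathcal Q$ with mass $v/(u^2(u+v))$ at $S=-u$, mass $u/(v^2(u+v))$ at $S=v$, and the remaining mass at $X=\lfloor mp\rfloor$.

The two outer atoms have total mass at most $1/u^2$. Their contributions to the first four moments of $S$ are $O(1/u)$, $1$, $0$, and $uv$. The middle atom contributes $o(1)$ to each. Thus the moments of $S$ under $\mathcal Q$ and $\mathcal B$ differ by $o(1)$ through order three.

Apply Claim 4 with $e_j=(1-\varepsilon)(\mathbb E_{\mathcal B}S^j-\mathbb E_{\mathcal Q}S^j)$ for $j\le3$, and $e_4=0$. If $c_1$ is large enough, then $|h|\le\varepsilon$. So
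$$\nu^1=(1-\varepsilon)\mathcal Q+(\varepsilon+h)\mathcal B$$
is a probability distribution that matches $\mathcal B$ through order three. With $\nu^0=\mathcal B$, the bits are 3-wise independent, and
$$w\ge\frac{p(1-\varepsilon)^2}{u^2}\ge\frac{(1-\varepsilon)^3}m.$$

**Part (c).** Keep $\nu^1$ from part (b). The fourth moment of $S$ under $\nu^1$ differs from that under $\mathcal B$ by $\Delta=O(uv+1)=O(mp/\varepsilon)$. Apply Claim 4 with $e_4=-p\Delta/(1-p)=O(mp^2/\varepsilon)$ and all other $e_j$ equal to zero, and call the resulting function $h'$. If $c_2$ is small enough, then $\nu^0=(1+h')\mathcal B$ is a probability distribution. Both moment conditions hold for $t=4$, and $w$ is unchanged. ∎

## Appendix C. Proof of Proposition 4

We combine rounding by conditioning (Barak et al. 2011, Yoshida and Zhou 2014, Alev et al. 2019) with a spectral estimate. The treatment of odd orders follows the Cauchy–Schwarz method used by Allen et al. (2015).

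Consider a functional of level at least $t$ with means $\xi_i=\tilde{\mathbb E}x_i$. For a tuple $T$ of products, possibly with repetitions, define
$$q_T=\prod_{i\in T}(x_i-\xi_i),\qquad c(T)=(\tilde{\mathbb E}q_T)^2,\qquad\pi_T=\prod_{i\in T}\pi_i.$$
Let $\mathcal T$ be the set of tuples of distinct products with length between $2$ and $t$. Let $W_T$ be the fraction of samples that contain $T$. Finally, let $\hat f_k(\xi)$ be the expected revenue of sample $k$ when the given scheme rounds $\xi$.

### C.1. Approximate independence suffices

**Claim 5.** *There is a constant $G$, independent of $N$, such that every functional of level at least $\max\{t,L\}$ satisfies*
$$\tilde{\mathbb E}f_k\le\gamma\hat f_k(\xi)+\frac\eta2+G\sum_{T\in\mathcal T:\ T\subseteq A_k}c(T)\qquad\forall k.$$

*Proof.* Fix $\ell\le L$ and consider the simplex of distributions on $\{0,1\}^\ell$. Let $F_1$ be the left side of (5) minus the right side. Let $F_2$ be the sum of $c(T)$ over tuples of between $2$ and $t$ distinct coordinates. Both functions are continuous.

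If $F_2=0$, then the bits are $t$-wise independent and $F_1\le0$. So $F_2$ is bounded away from zero on the compact set where $F_1\ge\eta/(2L)$. Since $F_1\le1$, it follows that $F_1\le\eta/(2L)+G_\ell F_2$ for some $G_\ell$. Apply this to each prefix of the list, multiply by the corresponding revenue, and sum. ∎

### C.2. Sampled correlations are close to their expectations

**Claim 6.** *Let $\Delta$ be the supremum of $\sum_{T\in\mathcal T}(W_T-\mathbb EW_T)c(T)$ over all normalized functionals in $x$ that are nonnegative on squares of polynomials of degree at most $t$. Then $\Delta\ge0$ and $\mathbb E\Delta\to0$.*

We use Theorem I of Tropp (2016). If $M=\sum_iM_i$ is a sum of independent mean-zero $n\times n$ random matrices, with $n\ge2$, then
$$\mathbb E\|M\|=O\Big(\sqrt{v\log n}+\log n\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2}\Big), \tag{10}$$
where $v=\max\{\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\}$.

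*Proof.* Evaluation at a single assortment has $c(T)=0$, so $\Delta\ge0$.

Fix $j\le t$ distinct positions in a list, with $j\ge2$. Let $T_k$ be the tuple of products at those positions in sample $k$, and omit samples that are too short. The number of such position patterns does not depend on $N$. By symmetrization, it suffices to prove
$$\mathbb E\sup\sum_k\epsilon_kc(T_k)=o(K), \tag{11}$$
where the $\epsilon_k$ are independent uniform signs.

Replace product $i$ by $\lceil N\pi_i\rceil$ labels that all stand for the variable $x_i$. Give each entry of each $T_k$ an independent, uniformly random label of its product. This does not change $c(T_k)$. There are at most $2N$ labels, and any $u$ entries of $T_k$ take prescribed labels with probability at most $CN^{-u}$.

The form $\tilde{\mathbb E}[qq']$ is positive semidefinite on polynomials of degree at most $t$. In its tensor square, the vectors $P_I=q_I\otimes q_I$, for tuples of length at most $t$, satisfy $\|P_I\|\le1$ and $\langle P_I,P_J\rangle=c(IJ)$. Here $IJ$ denotes concatenation. Put $\kappa=KN^{-j/2}$, which grows at least as fast as a positive power of $N$.

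*Case 1: $j=2s$.* Write $T_k=I_kJ_k$ with both parts of length $s$. Let $M=\sum_k\epsilon_k\mathbf e_{I_k}\mathbf e_{J_k}^\top$, where $\mathbf e_I$ is a coordinate vector. The sum in (11) is at most $(2N)^s\|M\|$. In (10), we have $v\le C\kappa$ and each summand has norm at most one. Hence $\mathbb E\|M\|=o(\kappa)$, which proves (11).

*Case 2: $j=2s+1$.* Replace the number of samples by a Poisson variable $K'$ with mean $K$. This changes the left side of (11) by at most $\sqrt K$. Write $T_k=i_kI_kJ_k$, where $i_k$ is a single label and the other parts have length $s$. Define
$$M=\sum_iM_i,\qquad M_i=\sum_{k\ne k':\ i_k=i_{k'}=i}\epsilon_k\epsilon_{k'}\,\mathbf e_{I_kI_{k'}}\mathbf e_{J_kJ_{k'}}^\top.$$
Because $\langle P_{IJ},P_{I'J'}\rangle=\langle P_{II'},P_{JJ'}\rangle$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_k\epsilon_kc(T_k)\Big)^2\le2N\sum_i\Big\|\sum_{k:\ i_k=i}\epsilon_kP_{I_kJ_k}\Big\|^2\le2NK'+(2N)^j\|M\|. \tag{12}$$

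The $M_i$ have mean zero and are independent by Poisson splitting. The products $\epsilon_k\epsilon_{k'}$ are orthonormal over unordered pairs, and each such pair contributes two entries to $M$. So $\mathbb EMM^\top$ is at most, in the semidefinite order, twice the diagonal matrix of expected numbers of ordered pairs in each row. Each of those numbers is at most $2NK^2(CN^{-s-1})^2=2C^2\kappa^2$. The same holds for columns, so $v=O(\kappa^2)$.

Let $R$ be the largest number of samples with a common value of $i_kI_k$ or of $i_kJ_k$. The absolute row and column sums of each $M_i$ are at most $R^2$, so $\|M_i\|\le R^2$. The variable $R$ is a maximum of polynomially many Poisson variables with means at most $C\kappa/\sqrt N$. An exponential moment bound gives $\mathbb ER^4=O((\kappa/\sqrt N+\log N)^4)$. By (10),
$$\mathbb E\|M\|=O\Big(\kappa\sqrt{\log N}+\big(\kappa/\sqrt N+\log N\big)^2\log N\Big)=o(\kappa^2).$$
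The right side of (12) therefore has expectation $o(K^2)$, which proves (11). ∎

### C.3. Conditioning and rounding

**Claim 7.** *Let $m\ge1$ be an integer and let $\tilde{\mathbb E}$ have level $D=tm+t+2L$. There is $n\le t(m-1)$ with the following property. Draw $n$ products independently from $\pi$, draw their values from the distribution defined by $\tilde{\mathbb E}$, and condition on those values. The conditioned functional satisfies*
$$\mathbb E\sum_{T\in\mathcal T}\pi_Tc(T)\le\frac{2t^2}m.$$

*Proof.* Draw $i_1,i_2,\ldots$ independently from $\pi$. For $n\le tm$, let $H_n$ be the expected conditional entropy of $x_{i_{n+1}}$ given $x_{i_1},\ldots,x_{i_n}$. The sequence is nonincreasing and lies in $[0,\ln2]$. Hence some $n\in\{0,t,\ldots,t(m-1)\}$ satisfies $H_n-H_{n+t}\le1/m$.

Condition on the first $n$ variables, and fix $j\le t$. By the chain rule, the expected relative entropy of the next $j$ variables with respect to the product of their marginals is
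$$\sum_{u=0}^{j-1}(H_n-H_{n+u})\le t/m.$$
For a tuple $T$ of distinct products, $q_T$ is bounded by one and has mean zero under the product of the marginals. Pinsker's inequality bounds $c(T)$ by twice the relative entropy. Summing over $j$ proves the claim. ∎

To finish, take an optimal functional at level $D=tm+t+2L$ and condition it as in Claim 7. On average, conditioning preserves each $\tilde{\mathbb E}f_k$. Rounding always produces an assortment, so $\frac1K\sum_k\hat f_k(\xi)\le\mathrm{OPT}$. Claims 5 and 6 and Assumption 2 show that each conditioned functional has objective value at most
$$\gamma\,\mathrm{OPT}+\frac\eta2+G\Big(C\sum_{T\in\mathcal T}\pi_Tc(T)+\Delta\Big).$$
Averaging over the conditioning gives
$$\mathrm{SOS}_D\le\gamma\,\mathrm{OPT}+\frac\eta2+\frac{2GCt^2}m+G\Delta.$$
Choose $m\ge4GCt^2/\eta$. Since $\Delta\ge0$ and $\mathbb E\Delta\to0$, Proposition 4 follows. ∎

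## References

Alev VL, Jeronimo FG, Tulsiani M (2019) Approximating constraint satisfaction problems on high-dimensional expanders. *Proc. FOCS*.

Allen SR, O'Donnell R, Witmer D (2015) How to refute a random CSP. *Proc. FOCS*.

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6).

Bai Y, Feldman J, Topaloglu H, Wagner L (2024) Assortment optimization under the multinomial logit model with utility-based rank cutoffs. *Operations Research*.

Barak B, Chan SO, Kothari PK (2015) Sum of squares lower bounds from pairwise independence. *Proc. STOC*.

Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. *Proc. FOCS*.

Benjamini I, Gurel-Gurevich O, Peled R (2012) On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bertsimas D, Mišić VV (2019) Exact first-choice product line optimization. *Operations Research* 67(3).

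Blanchet J, Gallego G, Goyal V (2016) A Markov chain approximation to choice modeling. *Operations Research* 64(4).

Chan SO, d'Orsi T, Xu J (2026) Strongly refuting random CSP without literals. arXiv:2604.27336.

Daniely A, Linial N, Shalev-Shwartz S (2013) More data speeds up training time in learning halfspaces over sparse vectors. *Proc. NIPS*.

Feldman J, Paul A, Topaloglu H (2019) Assortment optimization with small consideration sets. *Operations Research* 67(5).

Hrushovski E (1993) A new strongly minimal set. *Annals of Pure and Applied Logic* 62(2).

Khalid H, Sturt B (2025) Assortment optimization and the sample average approximation. arXiv:2510.00850.

Kothari PK, Mori R, O'Donnell R, Witmer D (2017) Sum of squares lower bounds for refuting any CSP. *Proc. STOC*. arXiv:1701.04521.

Lasserre JB (2001) An explicit exact SDP relaxation for nonlinear 0–1 programs. *Proc. IPCO*.

Laurent M (2003) A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. *Mathematics of Operations Research* 28(3).

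Ma W (2023) When is assortment optimization optimal? *Management Science* 69(4). arXiv:2105.10433.

Peled R, Yadin A, Yehudayoff A (2011) The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms* 38(4). arXiv:0801.0059.

Tropp JA (2016) The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.

Yoshida Y, Zhou Y (2014) Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems. *Proc. ITCS*.
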